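\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\LARGE When Cutting Planes Cannot Help: A Sharp Threshold for the Traveling Salesman Problem under Ellipsoidal Uncertainty}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\small\centerline{\bf Abstract}
\noindent
Branch-and-bound algorithms for the robust traveling salesman problem minimize a second-order cone function over a relaxation given by a separation oracle. We ask how much the root bound would improve if the oracle knew every facet of the traveling salesman polytope. Let $\kappa$ be the condition number of the covariance matrix, and let $\tau<1$ be the distance, in the norm of the ellipsoid, from its center to the costs under which all tours are equally long. If $\kappa(1+\tau)/(1-\tau)$ is at most a constant smaller than $2+\sqrt3$, then on large graphs there is no improvement at all: degree equations and non-negativity already give the exact convex hull bound. The constant is best possible. For constant nominal costs and a randomly rotated ellipsoid, the same conclusion holds with high probability for every fixed condition number, and also for eigenvalues uniform in $[0,1]$. The threshold comes from a polyhedral theorem: for $K<3$ and sufficiently many nodes, every non-negative solution of the degree equations with squared Euclidean norm at most $K$ is a convex combination of tours. This is false for $K>3$.

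\bigskip\noindent
{\bf Keywords.} Robust Optimization, Traveling Salesman Polytope, SOCP, Linear Forests}

\section{Introduction}

Let $(V,E)$ be the complete graph with $n\ge4$ nodes and $N=\binom n2$ edges. Suppose that the edge costs vary in an ellipsoid $U=\{c+Q^{1/2}w \mid \|w\|\le1\}$, where $Q$ is positive definite and $\|\cdot\|$ is the Euclidean norm. The robust traveling salesman problem asks for a tour whose incidence vector minimizes the worst-case cost
\[
f(x)=c^\top x+\sqrt{x^\top Qx}.
\]
Lower bounds come from relaxations of the form
\begin{equation}\label{R}\tag{R}
\min\ f(x)\quad\text{s.t.}\quad x\in P.
\end{equation}
We compare three choices of $P$, namely
\begin{align*}
P_D&=\{x\in\R^E_+ \mid x(\delta(v))=2\ \text{ for all } v\in V\},\\
P_S&=\{x\in P_D \mid x(\delta(S))\ge2\ \text{ for all }\emptyset\ne S\subsetneq V\},
\end{align*}
and the convex hull $P_T$ of all tours. Here $x(F)=\sum_{e\in F}x_e$, and $\delta(S)$ is the set of edges leaving $S$.

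Buchheim and De Santis~\cite{BD} solve \eqref{R} by an active set method that accesses $P$ through a separation oracle, and they embed this method into branch-and-bound. They point out that the oracle need not describe the convex hull, and they use $P_S$ for the traveling salesman problem. In their experiments, this incomplete description even allows slightly larger graphs than the complete description of the spanning tree polytope does. This suggests asking what the missing facets are worth.

The bound over $P_T$ is also of independent interest. It equals the largest optimal tour length over all $c'\in U$. By a result of Buchheim and Kurtz~\cite{BK}, it is the value of the min-max-min problem in which $N+1$ tours may be prepared in advance. The general methods for computing such bounds~\cite{BBDR,BK} call an oracle for the nominal problem, which is NP-hard here. For linear objectives the missing facets matter: $P_S$ loses a constant factor even on random Euclidean instances~\cite{FP}.

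We show that for sufficiently large and round ellipsoids they are worth nothing, and neither are the subtour constraints. Since $f$ is strictly convex on the affine hull of $P_D$, which avoids the origin, it has a unique minimizer over $P_D$. We call the instance \emph{hull-exact} if this minimizer lies in $P_T$. Equivalently, all three bounds coincide, and no inequality valid for $P_T$ improves the bound over $P_D$.

Let $A$ be the node-edge incidence matrix, let $\kappa$ be the condition number of $Q$, and put
\[
\tau=\min_{\pi\in\R^V}\|Q^{-1/2}(c-A^\top\pi)\|,\qquad
\Theta=\kappa\,\frac{1+\tau}{1-\tau},
\]
with $\Theta=\infty$ if $\tau\ge1$. Under the costs $A^\top\pi$, all tours are equally long. We prove that the asymptotic threshold for hull-exactness is
\[
\Theta=2+\sqrt3 .
\]
For constant nominal costs, this is a threshold for the condition number. For spherical uncertainty it reads $\tau=1/\sqrt3$. As an example, the confidence ellipsoid for independent normal errors of variance $\sigma^2$ has $Q\approx N\sigma^2I$. Large instances of this type are hull-exact whenever the empirical standard deviation of the nominal costs is at most $0.57\sigma$, however these costs are arranged on the edges. The convex hull bound is then the value of a single SOCP with $n$ equations. We also prove hull-exactness, with high probability, for the rotation invariant version of the random instances in~\cite{BD}, although their condition number is unbounded.

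The main step is to determine, asymptotically, the largest ball around the barycenter in which $P_D$ and $P_T$ agree. To our knowledge, neither this question nor hull-exactness has been studied before. The closest results concern Hamilton decompositions. K\"uhn and Osthus~\cite{KO} decompose large dense regular robust expanders of even degree into tours, and Csaba et al.~\cite{CKLOT} do so for all large regular graphs of even degree $d\ge n/2$. This places the vectors with entry $2/d$ on such a graph in $P_T$, and for these vectors their results are stronger than ours. The minimizers of \eqref{R}, however, can have entries of every order of magnitude up to one, and the large entries determine the threshold. Semidefinite approximations of $P_T$ around its barycenter were studied by Veomett~\cite{V}; they hold up to a scaling factor.

We proceed as follows. Section~\ref{sec:loc} identifies the possible minimizers of \eqref{R}. Section~\ref{sec:lf} approximates such points by convex combinations of linear forests, and Section~\ref{sec:tours} turns the forests into tours. In Section~\ref{sec:exact} we remove the approximation error and derive the threshold. Random instances are treated in Section~\ref{sec:rand}, and Section~\ref{sec:conc} states what remains open.

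\section{Location of the Relaxed Optimum}\label{sec:loc}

We write $\one$ for the all-ones vector, $\bar x=\frac2{n-1}\one$ for the barycenter of $P_T$, and $\|x\|_Q=\sqrt{x^\top Qx}$. Every $x\in P_D$ satisfies $\one^\top x=n$. Hence $x-\bar x$ is orthogonal to $\bar x$, and
\begin{equation}\label{pyth}
\|x\|^2=\|\bar x\|^2+\|x-\bar x\|^2,\qquad \|\bar x\|^2=\frac{2n}{n-1}\in(2,3).
\end{equation}
By duality, $\tau=\max\{c^\top z \mid Az=0,\ \|z\|_Q\le1\}$. The next result shows that the minimizers of the instances with $\Theta\le\theta$ form exactly the intersection of $P_D$ with a ball. Part (a) uses the argument behind Wielandt's inequality~\cite{HJ}.

\begin{proposition}\label{prop:loc}
Let $\theta\ge1$ and $x\in P_D$, and consider the condition
\begin{equation}\label{ball}
\|x\|^2\le\frac{(\theta+1)^2}{4\theta}\,\|\bar x\|^2 .
\end{equation}
\begin{itemize}
\item[(a)] If $x$ minimizes $f$ over $P_D$ and $\Theta\le\theta$, then \eqref{ball} holds.
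\item[(b)] If \eqref{ball} holds, then $x$ is the minimizer for an instance with $\Theta\le\theta$. One may require $c=\one$, or alternatively $Q=I$.
\end{itemize}
\end{proposition}

\begin{proof}
The point $\bar x$ satisfies \eqref{ball} and is optimal for $c=\one$ and $Q=I$. So let $z=x-\bar x\ne0$, and put $\hat x=x/\|x\|$ and $\hat z=z/\|z\|$. Then $\omega:=\hat x^\top\hat z=\|z\|/\|x\|$ and $\|x\|^2=\|\bar x\|^2/(1-\omega^2)$. Thus \eqref{ball} is equivalent to $\sigma\le\theta$, where
\[
\sigma:=\frac{1+\omega}{1-\omega}=\frac{\|\hat x+\hat z\|^2}{\|\hat x-\hat z\|^2}.
\]

(a) Optimality gives $\nabla f(x)^\top z\le0$, so $z^\top Qx/\|x\|_Q\le-c^\top z\le\tau\|z\|_Q$. It follows that $2\hat x^\top Q\hat z\le\tau(\|\hat x\|_Q^2+\|\hat z\|_Q^2)$, and therefore
\[
\sigma\le\kappa\,\frac{\|\hat x+\hat z\|_Q^2}{\|\hat x-\hat z\|_Q^2}\le\kappa\,\frac{1+\tau}{1-\tau}\le\theta.
\]

(b) Choose any $\kappa\in[1,\sigma]$. Let $Q$ have eigenvalue $\kappa$ on $\hat x-\hat z$ and eigenvalue $1$ on its orthogonal complement, which contains $\hat x+\hat z$. Then $z^\top Qx=t\|x\|_Q\|z\|_Q$ with $t=(\sigma-\kappa)/(\sigma+\kappa)$. For $c=\one-tQz/\|z\|_Q$ we obtain $\tau=t$ and $\Theta=\sigma$. The gradient $\nabla f(x)=c+Qx/\|x\|_Q$ lies in the plane spanned by $\bar x$ and $z$ and is orthogonal to $z$. It is thus a multiple of $\one$, so $x$ is optimal. The choices $\kappa=\sigma$ and $\kappa=1$ give $c=\one$ and $Q=I$, respectively.
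\end{proof}

\section{Decomposition into Linear Forests}\label{sec:lf}

A \emph{linear forest} is an edge set whose components are paths; isolated nodes count as paths. Let $P_L$ be the convex hull of the incidence vectors $\chi^F$ of linear forests. Note that $0\le y'\le y\in P_L$ implies $y'\in P_L$. The set of edges inside $S\subseteq V$ is denoted by $E(S)$.

The \emph{support graph} of $y\in\R^E_+$ has node set $V$ and the edges with $y_e>0$. When a graph is fixed, $d(v)$ denotes the number of neighbors of $v$, and $\psi(v)=1/d(v)$. With $q_v(y)=\sum_{e\in\delta(v)}y_e^2$, we have
\begin{equation}\label{cs}
\sum_{v\in V}q_v(y)=2\|y\|^2,\qquad\text{and}\qquad \psi(v)\le\tfrac14q_v(y)\ \text{ if } y(\delta(v))=2,
\end{equation}
where the second statement refers to the support graph and follows from the Cauchy--Schwarz inequality.

\subsection{Vectors of Small Norm}

Wdowinski~\cite{W} proved that the edges of a loopless multigraph of maximum degree $\Delta$ can be partitioned into at most
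\[
\max\Big\{2\lceil\Delta/4\rceil,\ 2\max_{S\ne\emptyset}\big\lceil e(S)/|S|\big\rceil\Big\}
\]
linear forests, where $e(S)$ counts the edges inside $S$. We need the following consequence.

\begin{lemma}\label{lem:sparse}
Let $y\ge0$ satisfy $y(\delta(v))\le2$ for all $v$ and $y(E(S))\le|S|/2$ for all $S$. Then $y\in P_L$.
\end{lemma}

\begin{proof}
The assumptions define a rational polytope, so we may assume that $my$ is integral for an even $m>0$. The multigraph with multiplicities $my$ has $\Delta\le2m$ and $e(S)\le m|S|/2$. It therefore splits into $m$ linear forests, possibly empty, whose average is $y$.
\end{proof}

When Lemma~\ref{lem:sparse} does not apply, there is a heavy linear forest. The next lemma repairs its degrees. The exchanges are P\'osa's rotations~\cite{P}; the link between weighted degrees and heavy paths goes back to Bondy and Fan~\cite{BF}.

\begin{lemma}\label{lem:cover}
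Let $y\ge0$ with $\|y\|\le1$ have support graph $G$, and let $T=\{v\mid y(\delta(v))=2\}$. If $G$ contains a linear forest $F$ with $y(F)\ge1$, then it contains such a forest in which every node of $T$ has degree two.
\end{lemma}

\begin{proof}
By \eqref{cs}, we have $\sum_{v\in T}\psi(v)\le\frac12$. All forests in this proof are linear forests in $G$. The \emph{deficiency} of $F$ is $\sum_{v\in T}(2-\deg_Fv)$. Let $k$ be the least deficiency of a forest of weight at least one, and suppose that $k\ge1$. Choose $\mu<1$ such that all forests of deficiency less than $k$ have weight at most $\mu$.

Call a pair $(F,v)$ admissible if $F$ has deficiency at most $k$, $v\in T$, and $\deg_Fv\le1$. Choose an admissible pair that maximizes
\[
\lambda=d(v)\,(y(F)-\mu).
\]
Then $\lambda>0$. Root each path of $F$ at one of its ends, with $v$ among the roots. For a node $w$ that is not a root, let $w^-$ be the next node towards the root. For each neighbor $w$ of $v$ in $G$, define the linear forest
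\[
F_w=\begin{cases}F+vw&\text{if $w$ is a root,}\\ F-w^-w+vw&\text{otherwise.}\end{cases}
\]
If $w$ is a root or $w^-\notin T$, then $F_w$ has deficiency less than $k$, so $y(F_w)-\mu\le0$. Otherwise $(F_w,w^-)$ is admissible, so $y(F_w)-\mu\le\lambda\psi(w^-)$. This includes the case $w^-=v$, in which $F_w=F$.

The nodes $w^-$ are distinct, and so are the edges $w^-w$. Summing over all $d(v)$ neighbors gives
\[
\frac\lambda2\ \ge\ \sum_w\big(y(F_w)-\mu\big)\ \ge\ \lambda+2-y(F)\ =\ \lambda+2-\mu-\lambda\psi(v)\ >\ \frac\lambda2,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:lf}
If $y\ge0$ satisfies $y(\delta(v))\le2$ for all $v$ and $\|y\|\le1$, then $y\in P_L$.
\end{theorem}

\begin{proof}
Let $a\in\R^E$, and let $y$ maximize $a^\top y$ over the convex set defined by the assumptions. It suffices to find a point of $P_L$ with at least the same objective value. By Lemma~\ref{lem:sparse}, we may assume $y(E(S))>|S|/2$ for some $S$. A uniformly random Hamilton path on $S$ contains each edge of $E(S)$ with probability $2/|S|$, so some such path has weight greater than one. Delete its edges of weight zero and apply Lemma~\ref{lem:cover} to obtain a forest $F$.

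The origin satisfies the only non-linear constraint strictly. Hence the KKT conditions give $a=\mu y+A^\top\pi-s$ with $\mu,\pi,s\ge0$, where $\pi$ vanishes outside the set $T$ of Lemma~\ref{lem:cover} and $s$ vanishes on the support of $y$. Consequently,
\[
a^\top\chi^F=\mu\,y(F)+2\sum_{v\in T}\pi_v\ \ge\ \mu\|y\|^2+2\sum_{v\in T}\pi_v=a^\top y.\qedhere
\]
\end{proof}

\subsection{Vectors with Small Entries}

For small entries we use random layers, a standard tool in the study of linear arboricity; see~\cite{AS,FRS}.

\begin{lemma}\label{lem:light}
Let $m\ge6$ be an integer. If $0\le z_e\le m^{-4}$ for all $e$ and $z(\delta(v))\le2$ for all $v$, then $(1-6/m)z\in P_L$.
\end{lemma}

\begin{proof}
Place each node independently in a uniformly random layer from $\{1,\dots,m\}$. Put $h=2(m+1)/m^2$. Keep an edge if its ends lie in consecutive layers and each end has total $z$-weight at most $h$ towards the layer of the other end. Between two consecutive layers, the kept edges with weights $z_e/h$ form a fractional bipartite matching. We can thus draw a matching with these marginals. The union of all these matchings is a linear forest, since each node has at most one edge going up and one going down.

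The ends of $e$ lie in consecutive layers with probability $2(m-1)/m^2$. Given their layers, each of the two relevant weights is $z_e$ plus a random sum with mean at most $2/m$ and variance at most $2m^{-5}$. Exceeding $h$ requires a deviation of at least $m^{-2}$, which has probability at most $2/m$ by Chebyshev's inequality. So $e$ belongs to the forest with probability at least
\[
\frac{m-1}{m+1}\Big(1-\frac4m\Big)z_e\ge\Big(1-\frac6m\Big)z_e.\qedhere
\]
\end{proof}

\subsection{Combining the Two Cases}

\begin{lemma}\label{lem:approx}
Fix $L>0$ and $\rho<1$, and let $n$ be large. Suppose that $0\le b\le\frac Ln\one$, $x\in P_D$, and $\|x-b\|\le\rho$. Then there is $p\in P_L$ with $p\le x$ and $\|x-p\|=O(1/\sqrt{\log n})$. All constants depend only on $L$ and $\rho$.
\end{lemma}

\begin{proof}
We have $\|x\|\le1+L$. Number the nodes so that the values $q_i=q_i(x)$ are non-increasing. Their sum is bounded by \eqref{cs}, while the sum of $1/k$ over $n^{1/2}\le k\le n^{2/3}$ is of order $\log n$. Hence some $k$ in this range satisfies $kq_k=O(1/\log n)$.

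Let $W$ consist of the first $k$ nodes. Write $x=y+z$, where $y$ is the restriction of $x$ to the edges meeting $W$. There are at most $kn$ such edges, so $\|y\|\le\rho+L\sqrt{k/n}\le1$. Thus $y\in P_L$ by Theorem~\ref{thm:lf}. Moreover, $z_e\le\sqrt{q_k}\le n^{-1/4}$. Lemma~\ref{lem:light} with $m=\lfloor n^{1/16}\rfloor$ gives $(1-6/m)z\in P_L$.

Draw independent linear forests $F_1$ and $F_2$ with marginals $y$ and $(1-6/m)z$. Let $Z$ be the set of nodes outside $W$ that meet an edge of $F_1$, so that $|Z|\le2k$. Delete from $F_2$ all edges meeting $Z$. The remaining edges together with $F_1$ form a linear forest. Its marginal vector is
\[
p=y+(1-6/m)\big(z-\Ex\,z^Z\big)\le x,
\]
where $z^Z$ is the restriction of $z$ to the edges meeting $Z$. Since $\|z^Z\|^2\le2kq_k$, we get $\|x-p\|\le6\|x\|/m+\sqrt{2kq_k}$.
\end{proof}

\section{From Linear Forests to Tours}\label{sec:tours}

We next transform a linear forest into a tour of the same support graph, losing little weight. For $\eta,\gamma\in(0,1)$, call a graph $G$ on $V$ without isolated nodes \emph{$(\eta,\gamma)$-good} if
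\begin{itemize}
\item[(G1)] $\sum_{v\in S}\psi(v)\le1-\eta$ whenever $|S|\le\gamma n$, and
\item[(G2)] either $\gamma>\frac12$, or $G$ has an edge between any two disjoint sets of at least $\gamma n/5$ nodes each.
\end{itemize}
For $n\ge4/\gamma$, condition (G1) implies $\sum_{v\in V}\psi(v)\le3/\gamma$. For an edge set $F$ in $G$ with maximum degree at most two, define
\[
\Phi(F)=\sum_{v\in V}(2-\deg_Fv)\,\psi(v).
\]
The three exchanges in the following proof are those of P\'osa~\cite{P}, Ore~\cite{O}, and McDiarmid and Yolov~\cite{MY}. We charge the weight lost in each exchange to the decrease of $\Phi$.

\begin{lemma}\label{lem:complete}
For all $\eta,\gamma\in(0,1)$ and $M>0$ there is $\Lambda>0$ with the following property. Let $n\ge4/\gamma$, let $G$ be $(\eta,\gamma)$-good with edge weights $u_e\in[0,2]$, and let $F$ be a linear forest in $G$. Then $G$ contains a tour $H$ with
\[
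u(H)\ge\min\{M,\ u(F)-\Lambda\Phi(F)\}.
\]
\end{lemma}

\begin{proof}
Call the edges outside $G$ \emph{bad} and give them weight zero. For a tour $H$ of the complete graph, put $\Phi(H)=\Phi(H\cap G)$. This is the sum of $\psi(v)+\psi(w)$ over the bad edges $vw$ of $H$. We claim that there is $C=C(\eta,\gamma)$ such that, whenever $H$ has a bad edge, some tour $H'$ satisfies
\begin{equation}\label{step}
\Delta:=\Phi(H)-\Phi(H')>0,\qquad u(H)-u(H')\le\min\{4,\ C\Delta\,u(H)\}.
\end{equation}
Write $H=(v_1,\dots,v_n)$ with $v_nv_1$ bad. Each exchange below removes this edge and at most two others, so the bound $4$ always holds. Let
\[
H_i=(v_i,v_{i-1},\dots,v_1,v_{i+1},\dots,v_n).
\]

\emph{Case 1: one of $v_1,v_n$ has degree at most $\gamma n$.} By symmetry, let it be $v_1$. Consider the $d(v_1)$ indices $i$ with $v_1v_{i+1}\in G$. Passing to $H_i$ decreases $\Phi$ by at least $\Delta_i=\psi(v_1)-\psi(v_i)$ and loses weight at most $u_{v_iv_{i+1}}$. By (G1), the $\Delta_i$ sum to at least $\eta$, whereas the weights $u_{v_iv_{i+1}}$ sum to at most $u(H)$. So some index has $\Delta_i>0$ and $u_{v_iv_{i+1}}\le\Delta_iu(H)/\eta$.

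\emph{Case 2: both degrees exceed $\gamma n$, and $\gamma>\frac12$.} At least $(2\gamma-1)n$ indices $i$ satisfy both $v_1v_{i+1}\in G$ and $v_iv_n\in G$. Each corresponding $H_i$ has $\Delta\ge2/n$, and one of them loses weight at most $u(H)/((2\gamma-1)n)$.

\emph{Case 3: both degrees exceed $\gamma n$, and $\gamma\le\frac12$.} Call a node cheap if both of its edges in $H$ have weight at most $20u(H)/(\gamma n)$. At most $\gamma n/10$ nodes are not cheap. Let $I,J\subseteq\{2,\dots,n-1\}$ be the indices of the cheap neighbors of $v_1$ and of $v_n$ in $G$. Both sets have at least $0.9\gamma n$ elements. Let $m$ be the $\lceil|I|/2\rceil$-th smallest element of $I$.

If at least half of $J$ lies above $m$, then (G2) gives $i\in I$ and $j\in J$ with $i\le m<j$ and $v_{i-1}v_{j+1}\in G$. We take
\[
H'=(v_{i-1},\dots,v_1,\ v_i,\dots,v_j,\ v_n,\dots,v_{j+1}).
\]
Otherwise (G2) gives $j\in J$ and $i\in I$ with $j\le m<i$ and $v_{i+1}v_{j+1}\in G$, and we take
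\[
H'=(v_1,\dots,v_j,\ v_n,\dots,v_{i+1},\ v_{j+1},\dots,v_i).
\]
In both situations all new edges lie in $G$. Hence $\Delta\ge2/n$, and the loss is at most $40u(H)/(\gamma n)$. This proves \eqref{step}.

Since $1-t\ge e^{-2t}$ on $[0,\frac12]$, inequality \eqref{step} implies $u(H')+8\ge(u(H)+8)e^{-2C\Delta}$. Start from any tour of the complete graph that contains $F$; its value of $\Phi$ is at most $\Phi(F)$. After finitely many exchanges we reach a tour $H$ in $G$ with
\[
u(H)+8\ge(u(F)+8)\,e^{-2C\Phi(F)}.
\]
If $u(H)<M$, then $u(F)-u(H)\le(M+8)(e^{2C\Phi(F)}-1)$. As $\Phi(F)\le6/\gamma$, this is at most $\Lambda\Phi(F)$ for a suitable $\Lambda$.
\end{proof}

\section{Exactness of the Relaxation}\label{sec:exact}

\subsection{The Polytope near its Barycenter}

So far the constructions are approximate. To obtain exact membership in $P_T$, we optimize over a slightly larger ball. The difference of the radii pays for the error.

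\begin{proposition}\label{prop:crit}
Fix $L>0$, $\eta,\gamma\in(0,1)$, and $0<\rho_0<\rho<1$, and let $n$ be large in terms of these constants. Let $0\le b\le\frac Ln\one$. Suppose that every $x\in P_D$ with $\|x-b\|\le\rho$ has an $(\eta,\gamma)$-good support graph. Then every $x_0\in P_D$ with $\|x_0-b\|\le\rho_0$ belongs to $P_T$.
\end{proposition}

\begin{proof}
Given $a\in\R^E$, we must find a tour $H$ with $a^\top\chi^H\ge a^\top x_0$. Let $x$ maximize $a^\top x$ subject to $x\in P_D$ and $\|x-b\|\le\rho$, and let $G$ be its support graph. The point $x_0$ satisfies the ball constraint strictly, so the KKT conditions give
\[
a=\mu(x-b)+A^\top\pi-s,\qquad\mu\ge0,\quad s\ge0.
\]
Here $s$ vanishes on $G$, and $\mu=0$ unless $\|x-b\|=\rho$.

For the edges $e=vw$ of $G$, define
\[
u_e=x_e-b_e+L/n\in[0,2],\qquad\varphi_e=\psi(v)+\psi(w),
\]
and set both vectors to zero elsewhere. Then $\|u\|\le1+L$ and $\|\varphi\|^2\le2\sum_v\psi(v)\le6/\gamma$. By the degree equations, $\Phi(F)=\varphi^\top(x-\chi^F)$ for every linear forest $F$ in $G$.

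Take $\Lambda$ from Lemma~\ref{lem:complete} for $M=(1+L)^2\ge u^\top x$, and take $p$ from Lemma~\ref{lem:approx}. A random linear forest $F$ with marginals $p$ lies in $G$ and satisfies
\[
\Ex\big[u(F)-\Lambda\Phi(F)\big]=u^\top x-(u+\Lambda\varphi)^\top(x-p)\ge u^\top x-\varepsilon_n,
\]
where $\varepsilon_n=O(1/\sqrt{\log n})$ is independent of $a$, $b$, and $x$. By Lemma~\ref{lem:complete}, some tour $H$ in $G$ has $u(H)\ge u^\top x-\varepsilon_n$. Since $\one^\top\chi^H=\one^\top x$, this means $(x-b)^\top(\chi^H-x)\ge-\varepsilon_n$. We conclude that
\begin{align*}
a^\top(\chi^H-x_0)&=\mu(x-b)^\top(\chi^H-x_0)+s^\top x_0\\
&\ge\mu\big(\|x-b\|^2-(x-b)^\top(x_0-b)-\varepsilon_n\big)\\
&\ge\mu\big(\rho(\rho-\rho_0)-\varepsilon_n\big)\ \ge\ 0.\qedhere
\end{align*}
\end{proof}

For the examples below, fix a path on $m$ nodes with $2\le m\le n-2$, and let $r=n-m$. The average of all tours containing this path has entry $1$ on the path, $1/r$ between its two ends and the $r$ remaining nodes, $2/r$ among the remaining nodes, and $0$ elsewhere. Its squared norm is
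\begin{equation}\label{avg}
(m-1)+\frac2r+\frac{2(r-1)}r=m+1.
\end{equation}

\begin{theorem}\label{thm:ball}
For every $K<3$ there is $n_0$ such that, for all $n\ge n_0$,
\[
\{x\in P_D\mid\|x\|^2\le K\}\subseteq P_T.
\]
For $K>3$, this inclusion fails for every $n\ge4$.
\end{theorem}

\begin{proof}
Choose $0<\rho_0<\rho<1$ with $\rho_0^2\ge K-2$. Put $\eta=(1-\rho^2)/5$ and $\gamma=\frac12+\eta$. Let $x\in P_D$ with $\|x-\bar x\|\le\rho$. By \eqref{pyth} and \eqref{cs}, its support graph satisfies
\[
\sum_{v\in V}\psi(v)\le\frac{\|x\|^2}2\le\frac32-2\eta
\]
for large $n$. If $|S|\le\gamma n$, the nodes outside $S$ contribute at least $\frac12-\eta$ to this sum, so (G1) holds. Condition (G2) holds because $\gamma>\frac12$. Since $\|x\|^2\le K$ implies $\|x-\bar x\|\le\rho_0$, Proposition~\ref{prop:crit} with $b=\bar x$ and $L=3$ gives the inclusion.

Now let $x^1$ be the average of all tours through an edge $e$, and put $x^t=\bar x+t(x^1-\bar x)$ for $1<t\le2$. As $x^1\ge\bar x/2$, we have $x^t\in P_D$. However, $x^t_e>1$, so $x^t\notin P_S$. By \eqref{avg} and \eqref{pyth}, we have $\|x^t\|^2\le3t^2$, which is at most any given $K>3$ for $t$ close to one.
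\end{proof}

\subsection{The Threshold}

\begin{theorem}\label{thm:main}
Let $\theta\ge1$ be fixed, and let $n$ be large in terms of $\theta$.
\begin{itemize}
\item[(a)] If $\theta<2+\sqrt3$, then every instance with $\Theta\le\theta$ satisfies
\[
\min_{x\in P_D}f(x)=\min_{x\in P_S}f(x)=\min_{x\in P_T}f(x).
\]
\item[(b)] If $\theta>2+\sqrt3$, then some instance with $\Theta\le\theta$ is not hull-exact. One may require $c=\one$, or alternatively $Q=I$.
\end{itemize}
\end{theorem}

\begin{proof}
As $n\to\infty$, the right-hand side of \eqref{ball} decreases to $(\theta+1)^2/(2\theta)$. This limit is strictly increasing in $\theta\ge1$ and equals $3$ at $\theta=2+\sqrt3$. Both parts now follow from Proposition~\ref{prop:loc} and Theorem~\ref{thm:ball}.
\end{proof}

\subsection{Beyond the Threshold}

The examples for Theorem~\ref{thm:main}(b) are cut off by $P_S$. The subtour constraints can nevertheless raise the threshold only by a small factor.

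\begin{proposition}\label{prop:sub}
For all large $n$, some instance with $\Theta\le25/4$ has a strictly smaller bound over $P_S$ than over $P_T$.
\end{proposition}

\begin{proof}
On the nodes $1,\dots,5$, consider the vectors with the following entries and zeros elsewhere:
\[
\begin{array}{c|cccccccc}
e&12&13&23&14&25&15&24&45\\\hline
y'&3/5&2/5&2/5&4/5&4/5&1/5&1/5&2/5\\
y''&1/2&1/2&1/2&1&1&0&0&1/2
\end{array}
\]
Both have weighted degrees at most two and weight at most $|S|-1$ inside every non-empty $S\subseteq\{1,\dots,5\}$. The same holds for $y=(1-\varepsilon)y'+\varepsilon y''$ with $0<\varepsilon<1$.

Let $R$ be the set of remaining nodes. Extend $y$ to $x\in P_D$ by putting $(2-y(\delta(v)))/|R|$ on the edges from $v\le5$ to $R$, and a common value on $E(R)$. For fixed $S\subseteq\{1,\dots,5\}$ and variable $B\subseteq R$, the value $x(\delta(S\cup B))$ is a concave function of $|B|$. Up to complements, it therefore suffices to check the cuts given by single nodes of $R$ and by non-empty subsets of $\{1,\dots,5\}$. These have value $2$ and $2|S|-2y(E(S))\ge2$, respectively. Hence $x\in P_S$.

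The comb inequality~\cite{GP}
\[
x(\delta(\{1,2,3\}))+x(\delta(\{1,4\}))+x(\delta(\{2,5\}))+x(\delta(\{3\}\cup R))\ge10
\]
is valid for $P_T$, but its left-hand side equals $10-\varepsilon$. Finally, $\|x\|^2\to2+\|y\|^2$ as $n\to\infty$, and $2+\|y'\|^2=21/5<841/200$. For small $\varepsilon$ and large $n$, condition \eqref{ball} thus holds with $\theta=25/4$, and Proposition~\ref{prop:loc}(b) applies.
\end{proof}

If the condition number may grow as a power of $n$, the convex hull bound becomes intractable.

\begin{proposition}
For every $\varepsilon>0$, minimizing $f$ over $P_T$ is NP-hard for instances with $c=\one$ and $\kappa\le n^\varepsilon$.
\end{proposition}

\begin{proof}
Let $a$ be the incidence vector of a graph on $m$ of the $n$ nodes. Put $w=a-\frac{m-1}n\one$ and $Q=I+(m+2)ww^\top$. Then $\kappa=O(m^3)$, so $\kappa\le n^\varepsilon$ for some $n\ge m+2$ polynomial in $m$. On $P_T$ we have
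\[
x^\top Qx=\|x\|^2+(m+2)(a^\top x-m+1)^2.
\]
If the graph has a Hamilton path, the minimum is at most $m+1$ by \eqref{avg}. Otherwise $a^\top x\le m-2$ on $P_T$, and the minimum is at least $m+2$.
\end{proof}

\section{Random Instances}\label{sec:rand}

The traveling salesman instances in~\cite{BD} have $c=\one$, eigenvalues drawn uniformly from $[0,1]$, and eigenvectors obtained by orthonormalizing random vectors. We draw these vectors from the standard normal distribution, whereas~\cite{BD} draws them from a cube. Thus $Q=ODO^\top$, where $D$ is diagonal and $O$ is Haar distributed and independent of $D$. We may take $O\in SO(N)$, since changing the sign of a column does not affect $Q$. For $c=\one$, minimizing $f$ over $P_D$ is the same as minimizing $x^\top Qx$.

We use concentration of measure~\cite[Chapter~5]{M}: there is an absolute constant $c_0>0$ such that every function $g$ on $SO(N)$ that is $\ell$-Lipschitz in the Frobenius norm satisfies
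\begin{equation}\label{conc}
\Pr(|g-\Ex g|\ge t)\le2\exp(-c_0Nt^2/\ell^2).
\end{equation}
An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\subsection{Bounded Condition Number}

In the next lemma it is essential that $\xi$ does not depend on $\kappa$.

\begin{lemma}\label{lem:rand}
For every $K\ge2$ there is $\xi>0$ such that the following holds for every fixed $\kappa$. Let the diagonal entries of $D$ lie in $[1,\kappa]$, and let $x^\circ$ minimize $x^\top Qx$ over $P_D$. With high probability, uniformly in $D$, either $\|x^\circ\|^2>K$ or every $x\in P_D$ with $\|x-x^\circ\|\le\xi$ belongs to $P_T$.
\end{lemma}

\begin{proof}
Put $\gamma=1/(6K)$ and $\xi=\gamma^2/50$. Comparison with $\bar x$ gives $\|x^\circ\|^2\le3\kappa$. Let $x$ and $x'$ be the minimizers for $Q=ODO^\top$ and $Q'=O'DO'^\top$. Adding their optimality conditions yields
\[
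\|x-x'\|^2\le(x-x')^\top Q(x-x')\le(x-x')^\top(Q'-Q)x'.
\]
Hence $x^\circ$ is a $2\kappa\sqrt{3\kappa}$-Lipschitz function of $O$. Invariance under node permutations gives $\Ex x^\circ=\bar x$. We claim that, for some $L=L(\kappa,\xi)$, with high probability:
\begin{itemize}
\item[(i)] the vector $b$ with $b_e=\min\{x_e^\circ,L/n\}$ satisfies $\|x^\circ-b\|\le\xi$;
\item[(ii)] $q_v(x^\circ)\le3\|x^\circ\|^2/n$ for all $v$;
\item[(iii)] the $x^\circ$-weight between any disjoint sets $S,T$ is at least $2|S||T|/n-\xi n$.
\end{itemize}
For (i), inequality \eqref{conc} gives $\Ex(x_e^\circ)^4=O(n^{-4})$, with a constant depending only on $\kappa$. Therefore $\Ex\|x^\circ-b\|^2\le(n/L)^2\sum_e\Ex(x_e^\circ)^4=O(L^{-2})$. Choose $L$ such that $\Ex\|x^\circ-b\|\le\xi/2$, and apply \eqref{conc} to $\|x^\circ-b\|$.

For (ii), the $n$ Lipschitz functions $\sqrt{q_v(x^\circ)}$ have the same mean. With high probability they all lie within $n^{-3/4}$ of it. The smallest is at most $\sqrt{2/n}\,\|x^\circ\|$ by \eqref{cs}, and $\|x^\circ\|\ge\sqrt2$, so (ii) follows.

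The weight in (iii) is $O(n)$-Lipschitz and has mean $2|S||T|/(n-1)$. Each of the at most $3^n$ pairs therefore fails with probability $e^{-\Omega(n^2)}$.

Assume (i)--(iii) and $\|x^\circ\|^2\le K$. Let $x\in P_D$ with $\|x-b\|\le3\xi$, so that $\|x-x^\circ\|\le4\xi$. In the support graph of $x$, every $S$ with $|S|\le\gamma n$ satisfies
\[
\sum_{v\in S}\psi(v)\le\frac12\sum_{v\in S}\big(q_v(x^\circ)+q_v(x-x^\circ)\big)\le\frac{3K\gamma}2+16\xi^2\le\frac12.
\]
Suppose that this graph has no edge between two disjoint sets $S,T$ of size at least $\gamma n/5$. Then the $x^\circ$-weight between them is at most $4\xi\sqrt{|S||T|}\le2\xi n$, while (iii) bounds it below by $3\xi n$. So the graph is $(\frac12,\gamma)$-good. Proposition~\ref{prop:crit} with $\rho_0=2\xi$ and $\rho=3\xi$ completes the proof.
\end{proof}

\subsection{Uniform Eigenvalues}

Now let the diagonal entries of $D$ be independent and uniform in $[0,1]$. The smallest eigenvalue tends to zero, so the Lipschitz estimate above is no longer uniform in $n$. We show that non-negativity makes the minimizer stable.

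Let $\Pi_t$ be the orthogonal projection onto the span of the eigenvectors with eigenvalue at most $t$. For fixed $t$, its rank is $(t+o(1))N$ with high probability. We write $v_-$ for the negative part of a vector $v$ and $v_J$ for its restriction to $J\subseteq E$. The following facts come from standard net arguments; compare~\cite{BDDW}.

\begin{lemma}\label{lem:sub}
The following statements hold.
\begin{itemize}
\item[(a)] For every $\alpha\in(0,1)$ there are $\beta,t\in(0,1)$ such that, with high probability, all $v$ in the range of $\Pi_t$ satisfy $\|v_-\|\ge\|v\|/2$ and $\|v_J\|\ge\beta\|v\|$ whenever $|J|\ge\alpha N$.
\item[(b)] For every $t\in(0,1)$ there is $\alpha\in(0,1)$ such that, with high probability, $\|\Pi_tg\|\ge\frac12\sqrt t\,\|g\|$ for all $g=A^\top\pi+s$ where $s$ has at most $\alpha N$ non-zero entries.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $D$. For $r\in(0,1)$, the unit sphere of a $k$-dimensional space has an $r$-net with at most $(3/r)^k$ points.

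(a) The functions $\|v_-\|$ and $\min_{|J|\ge\alpha N}\|v_J\|$ are $1$-Lipschitz. Represent a uniform unit vector as a normalized Gaussian vector. By the law of large numbers, the first function tends to $1/\sqrt2$ in probability, and the second exceeds a constant $3\beta>0$ with high probability. By \eqref{conc}, they are at least $0.6$ and $2\beta$, except with probability $e^{-c_1N}$ for some $c_1=c_1(\alpha)>0$. Put $r=\min\{\beta,0.1\}$. Fix an $r$-net in the coordinate subspace where $D_{ii}\le t$, and rotate it by $O$. It has at most $(3/r)^{2tN}$ points, so a union bound proves (a) for small $t$.

(b) For a fixed unit vector $g$, we have $\Ex\|\Pi_tg\|^2=t+o(1)$. By \eqref{conc}, $\|\Pi_tg\|\ge\frac34\sqrt t$ except with probability $e^{-c_2N}$, where $c_2=c_2(t)>0$. The vectors in question lie in $\binom N{\lfloor\alpha N\rfloor}$ fixed subspaces of dimension at most $\alpha N+n$. For small $\alpha$ and large $n$, their $\frac14\sqrt t$-nets have at most $e^{c_2N/2}$ points in total. A union bound proves (b).
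\end{proof}

\begin{lemma}\label{lem:stable}
Let $x^*$ and $x^\varepsilon$ minimize $x^\top Qx$ and $x^\top(Q+\varepsilon I)x$ over $P_D$, respectively. There are absolute constants $K,C,\varepsilon_0>0$ such that, with high probability,
\[
\|x^\varepsilon\|^2\le K\quad\text{and}\quad\|x^*-x^\varepsilon\|\le C\sqrt\varepsilon\qquad\text{for all }0<\varepsilon\le\varepsilon_0.
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:sub} three times, each time with absolute constants, and assume that the three events occur.

First take $t_1$ from part (a) with $\alpha=\frac12$. For $x\ge0$ and $v=\Pi_{t_1}x$, we have $\|x-v\|\ge\|v_-\|\ge\|v\|/2$. Hence $\|x\|^2\le5\|x-v\|^2$ and
\begin{equation}\label{copos}
x^\top Qx\ge\mu\|x\|^2\quad\text{for all }x\ge0,\qquad\text{where }\mu=t_1/5.
\end{equation}
Comparison with $\bar x$ gives $\|x^*\|^2\le K:=3/\mu$. Comparing the two minimizers with each other gives $\|x^\varepsilon\|\le\|x^*\|$.

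Next put $t=\varepsilon_0=\mu^2/64$, and take $\alpha$ from part (b) for this $t$. The KKT conditions for $x^\varepsilon$ read
\[
g:=(Q+\varepsilon I)x^\varepsilon=A^\top\pi+s,\qquad s\ge0,\qquad s^\top x^\varepsilon=0.
\]
We have $\|g\|\ge\mu\|x^\varepsilon\|$ by \eqref{copos}, and $\|\Pi_tg\|\le2t\|x^\varepsilon\|$. Let $s'$ arise from $s$ by setting its $\lfloor\alpha N\rfloor$ largest entries to zero. Part (b), applied to $g-s'$, yields
\[
\tfrac12\sqrt t\,(\|g\|-\|s'\|)\le\|\Pi_tg\|+\|s'\|.
\]
Since $\mu\sqrt t/2=4t$, this implies $\|s'\|\ge t\|x^\varepsilon\|\ge t$. Consequently, the set $J_0=\{e\mid s_e\ge t/\sqrt N\}$ has at least $\alpha N$ elements. By complementarity, $x^\varepsilon$ vanishes on $J_0$.

Let $h=x^*-x^\varepsilon$. Using $Ah=0$ and the optimality of $x^*$, we obtain
\[
2s^\top x^*+h^\top(Q+\varepsilon I)h=\|x^*\|_{Q+\varepsilon I}^2-\|x^\varepsilon\|_{Q+\varepsilon I}^2\le\varepsilon K.
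\]
Thus $h^\top Qh\le\varepsilon K$, and the entries of $h$ on $J_0$ are non-negative with sum at most $\varepsilon K\sqrt N/(2t)$. At least half of these entries are at most twice their average. They form a set $J$ with $|J|\ge\alpha N/2$ and $\|h_J\|\le\varepsilon K/(t\sqrt\alpha)$.

Finally, take $\beta$ and $t_2$ from part (a) for $\alpha/2$, and put $v=\Pi_{t_2}h$. Then
\[
\|h-v\|\le\sqrt{\varepsilon K/t_2},\qquad\beta\|v\|\le\|v_J\|\le\|h_J\|+\|h-v\|.
\]
Together these bounds give $\|h\|\le C\sqrt\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:rand}
Let $c=\one$ and $Q=ODO^\top$ with $O$ Haar distributed. The instance is hull-exact with high probability in each of the following cases:
\begin{itemize}
\item[(a)] $D$ is positive definite with condition number at most a fixed $\kappa$;
\item[(b)] the diagonal entries of $D$ are independent and uniform in $[0,1]$.
\end{itemize}
\end{theorem}

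\begin{proof}
For (a), rescale $D$ and apply Lemma~\ref{lem:rand} with $K=3\kappa$. For (b), take $K,C,\varepsilon_0$ from Lemma~\ref{lem:stable}, and take $\xi$ from Lemma~\ref{lem:rand} for this $K$. Fix $\varepsilon\in(0,\varepsilon_0]$ with $C\sqrt\varepsilon\le\xi$. Conditionally on $D$, Lemma~\ref{lem:rand} applies to $I+Q/\varepsilon$, whose minimizer is $x^\varepsilon$. With high probability, $\|x^\varepsilon\|^2\le K$ and $\|x^*-x^\varepsilon\|\le\xi$, and hence $x^*\in P_T$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Under ellipsoidal uncertainty, the degree formulation of the traveling salesman problem can give exactly the same bound as a complete linear description. On large graphs this always happens below the sharp threshold $\Theta=2+\sqrt3$, and it happens with high probability for the random ellipsoids of Section~\ref{sec:rand}. In these cases no separation oracle for $P_T$ improves the root bound, and the min-max-min value is given by a compact SOCP.

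The results concern the convex hull bound. Finding the best single robust tour remains NP-hard for $\Theta$ arbitrarily close to one, as one sees by taking $Q=I$ and scaling down $c$. Our estimates are asymptotic and do not cover the graph sizes in the experiments of~\cite{BD}. Two questions remain open. The first is whether Theorem~\ref{thm:ball} holds with $K=3$ for every $n$. The second is the exact threshold up to which $P_S$ and $P_T$ give the same bound; by Theorem~\ref{thm:main} and Proposition~\ref{prop:sub}, it lies between $2+\sqrt3$ and $25/4$.

\end{document}
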